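# Byzantine-Resilient Zero-Order Optimization with a Public Seed: A Dimension-Free Error Floor from One Scalar per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new convergence analysis of CyBeR-0, the Byzantine-resilient federated zero-order method of Egger, Bakshi and Bitar. For non-convex losses and heterogeneous data, the unmodified algorithm attains the error floor of full-gradient robust aggregation with any number of perturbation directions, including one. The guarantee holds even when the Byzantine clients use the shared seed to compute all future directions. For losses of low effective rank, we also obtain a rate that is independent of the model dimension.

## 1. Introduction

In federated learning (McMahan et al., 2017), clients train a common model by exchanging updates with a federator. When the model dimension $d$ is large, this exchange is expensive. CyBeR-0 (Egger et al., 2025) replaces each update by $\nu$ directional differences of the loss. All parties derive the directions from one shared seed, so a step costs $\nu$ scalars on the uplink and on the downlink.

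**Byzantine adversaries.** Some clients may send arbitrary messages. Robust aggregation limits their influence (Blanchard et al., 2017; Yin et al., 2018), and its quality is measured by a coefficient $\kappa$ (Allouah et al., 2023). A shared seed gives these clients additional power: they know every future direction and can steer the model accordingly. The current model is then no longer independent of the next direction. Related dependence is a known difficulty for linear sketches (Hardt & Woodruff, 2013; Ajtai et al., 2022).

**Data heterogeneity.** Suppose that $b$ of $n$ clients are Byzantine and the honest gradients have dispersion $\zeta^2$. A squared gradient norm of order $\frac{b}{n-2b}\zeta^2$ is then unavoidable (Karimireddy et al., 2022; Allouah et al., 2023). Byz-DASHA-PAGE (Rammal et al., 2024) and RoSDHB (Gupta et al., 2025) reach this floor with a compressed uplink. Both keep a $d$-dimensional state per client and broadcast dense vectors. Shestakov et al. (2026) combine shared sketches of logarithmic size with a trusted reference gradient. All three analyses use fresh compression randomness in each round.

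**Zero-order optimization.** Zero-order (ZO) methods can fine-tune large models with little memory and communication, at rates governed by an effective rank (Malladi et al., 2023; Li et al., 2024). Egger et al. (2025) observe that CyBeR-0 works under attack with $\nu=1$, but their theory does not reach this case. Their main result, Theorem 5.7, requires $\nu=\Theta(d)$. Their Theorem 5.9 allows logarithmic $\nu$ for $G$-Lipschitz losses, with a residual error proportional to $G^2d/\nu$.

**Our contribution.** We remove these restrictions without changing the algorithm. Below, $\sigma^2$ is the mini-batch variance.

- **A dimension-free floor for every $\nu\ge1$.** Theorem 4.4 gives the floor $(1+\epsilon)\kappa(\zeta^2+\sigma^2)$ for any number of local epochs. The losses need not be Lipschitz.
- **Resilience with a public seed.** The adversary may know all directions in advance. To our knowledge, this is the first such guarantee for robust aggregation in random subspaces. Proposition 4.8 shows that this knowledge can raise the error by a factor of order $d/\log d$ if only the mean losses are assumed smooth.
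- **A dimension-free rate.** Theorem 4.6 replaces $d$ by an effective rank, for one local epoch and a truncated gradient norm. Its proof uses an approximate isometry that holds simultaneously along all trajectories an adversary could induce.

| Result | Admissible $\nu$ | Floor in the bound | Downlink per step | Future randomness known |
|---|---|---|---|---|
| Egger et al., Thm. 5.7 | $\Theta(d)$ | $\gtrsim\kappa(\zeta^2+\sigma^2)d/\nu$ | $\nu$ | not covered |
| Egger et al., Thm. 5.9 | at least logarithmic | $\gtrsim\kappa G^2d/\nu$ | $\nu$ | not covered |
| RoSDHB ($\sigma=0$) | any | $216\kappa\zeta^2$ | $d$ | not covered |
| Theorem 4.4 | any | $(1+\epsilon)\kappa(\zeta^2+\sigma^2)$ | $\nu$ | covered |

The first two rows include a correction of the printed bounds, explained after Proposition 4.7.

## 2. System Model and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

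**Learning objective.** The honest clients form a set $\mathcal H$ of size $h=n-b$, where $b<n/2$. Client $i$ draws a mini-batch $\xi$ from a finite set with probabilities $p_i(\xi)$. The draws are independent across clients and steps, and independent of the directions. The mini-batch loss $f_i(\cdot;\xi)$ is differentiable, and

$$F_i=\mathbb E_\xi f_i(\cdot;\xi),\qquad F=\frac1h\sum_{i\in\mathcal H}F_i .$$

The initial model is $w_1$, and $\Delta>0$ is an upper bound on $F(w_1)-\inf F$.

**Adversarial model.** The losses, $\mathcal H$ and $w_1$ are fixed first. All perturbation directions for the entire run are then drawn independently and uniformly from the unit sphere, and made public. An *attack* chooses the Byzantine messages of global epoch $t$ as arbitrary measurable functions of the instance, all directions, the mini-batches of epochs $1,\dots,t$, and private coins. It has unlimited computing power.

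**Zero-order gradient estimate.** For a unit vector $z$ and $\mu>0$, let

$$\partial^\mu_zf(w)=\frac{f(w+\mu z)-f(w-\mu z)}{2\mu}.$$

For $\mu=0$, let $\partial^0_zf(w)=\langle z,\nabla f(w)\rangle$.

**Robust aggregation.** The federator uses any rule with the following property.

**Definition 2.1** (Allouah et al., 2023). A rule $\mathrm{Agg}$ is $(b,\kappa)$-robust if, for all $v_1,\dots,v_n$ and every index set $I$ of size $n-b$ with mean $\bar v_I$,

$$\|\mathrm{Agg}(v_1,\dots,v_n)-\bar v_I\|^2\le\frac{\kappa}{|I|}\sum_{i\in I}\|v_i-\bar v_I\|^2 .$$

For $b\le n/3$, nearest neighbor mixing followed by the trimmed mean has $\kappa=O(b/n)$ (Allouah et al., 2023).

## 3. Overview of CyBeR-0 and Its Analysis

### 3.1. Description of CyBeR-0

We study Algorithm 1 of Egger et al. (2025). It runs $T$ global epochs of $K$ local epochs each. Let $Z_{t,\ell}\in\mathbb R^{d\times\nu}$ have the directions of local epoch $\ell$ in global epoch $t$ as its columns. Global epoch $t$ has three stages.

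1. Each honest client sets $w^i_{t,1}=w_t$. For $\ell=1,\dots,K$, it draws $\xi^i_{t,\ell}$ and computes
$$g^i_{t,\ell}=\frac d\nu\Big(\partial^\mu_zf_i(w^i_{t,\ell};\xi^i_{t,\ell})\Big)_{z\text{ column of }Z_{t,\ell}},\qquad w^i_{t,\ell+1}=w^i_{t,\ell}-\eta Z_{t,\ell}\,g^i_{t,\ell}.$$
2. The clients send their $K$ vectors. The federator broadcasts $R_{t,\ell}=\mathrm{Agg}(g^1_{t,\ell},\dots,g^n_{t,\ell})$ for each $\ell$.
3. All parties set $w_{t+1}=w_t-\eta\sum_\ell Z_{t,\ell}R_{t,\ell}$.

### 3.2. Innovations in the analysis

- **Measuring the attack in the perturbation space.** Put $S=\sqrt{d/\nu}\,Z$. Lifting an aggregation error $e\in\mathbb R^\nu$ to $Se$ multiplies its squared norm by about $d/\nu$. Its first-order effect on the loss, however, is only $\langle S^\top\nabla F,e\rangle$. We compare signal and error in $\mathbb R^\nu$, which keeps the factor $d/\nu$ out of the floor.
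- **Uniformity over trajectories.** An attack influences the model through only $\nu$ coefficients per step. Once these coefficients are fixed, each model depends only on earlier directions, and martingale concentration applies. We make this concentration uniform over the coefficients.
- **Short descriptions of trajectories.** To remove $d$ altogether, we encode each trajectory at many resolutions. The code lengths depend on the trace of a smoothness matrix. The code is used only in the proof.

Several ingredients have earlier sources. Treating a block of steps as one gradient step is standard for cyclic coordinate descent (Beck & Tetruashvili, 2013). Controlling adaptivity by description length comes from adaptive data analysis (Dwork et al., 2015), and Asadi et al. (2018) combine information bounds with chaining. The correction steps in our code resemble random direction search (Bergou et al., 2020).

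## 4. Convergence Analysis

**Challenges and novelty.** The identity $\mathbb E\,SS^\top=I$ cannot be applied conditionally on the current model, because that model may depend on $S$. The Johnson–Lindenstrauss lemma for a fixed vector is unavailable for the same reason. We must exclude two possibilities: that an attack keeps the gradient orthogonal to the upcoming directions, and that it aligns the honest clients' disagreement with them.

The following assumptions are made for all $w,w'$ and all $i\in\mathcal H$.

**Assumption 4.1** (Mean-square smoothness). $\mathbb E_\xi\|\nabla f_i(w;\xi)-\nabla f_i(w';\xi)\|^2\le L^2\|w-w'\|^2$.

**Assumption 4.2** (Bounded variance). $\mathbb E_\xi\|\nabla f_i(w;\xi)-\nabla F_i(w)\|^2\le\sigma^2$.

**Assumption 4.3** (Bounded average divergence). $\frac1h\sum_{i\in\mathcal H}\|\nabla F_i(w)-\nabla F(w)\|^2\le\zeta^2$.

Assumption 4.3 is weaker than the per-client bound of Egger et al. (2025), and we do not use their pseudo-Lipschitz condition. Assumption 4.1 equals their smoothness assumption for full batches and is stronger otherwise. Their proof for $\mu>0$ also applies smoothness to mini-batch losses, and Proposition 4.8 shows that smoothness of the $F_i$ alone is insufficient for our results.

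Write $\beta^2=\zeta^2+\sigma^2$. Let $\chi=0$ if $K=1$, and $\chi=1$ otherwise. The proofs are in Appendix A.

**Theorem 4.4** (General non-convex losses). *Suppose that Assumptions 4.1–4.3 hold. Let $\nu,K\ge1$, $\mu\ge0$ and $\epsilon,\delta\in(0,\frac12]$, and put*

$$\Gamma=\log\frac{2dnKT}{\delta},\qquad\theta=\eta L\Big(K+\frac{d+\Gamma}{\nu}\Big)\sqrt{(1+\kappa)\Gamma}.$$

*If (a) $\theta\le c\epsilon^3$ and (b) $\eta LKT\ge1$, then for every attack there is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t=1}^T\|\nabla F(w_t)\|^2\Big]\le(1+\epsilon)\Big(\frac{2\Delta}{\eta KT}+\kappa\beta^2\Big)+\frac{C}{\epsilon^5}\Big(\frac{\theta\sigma^2}{h}+\chi\theta^2\beta^2+(1+\kappa)dL^2\mu^2\Big).$$

*With full batches, a single event of probability at least $1-\delta$ works for all attacks, and on it the bound holds without the expectation.*

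The last bracket vanishes as $\theta,\mu\to0$, leaving the floor $(1+\epsilon)\kappa\beta^2$ for every $\nu$. For constant $\epsilon$, $\kappa=O(1)$ and $\Gamma\le d$, the largest admissible learning rate makes the optimization term

$$O\Big(\frac{L\Delta\sqrt\Gamma}{T}\Big(1+\frac{d}{K\nu}\Big)\Big).$$

Thus local epochs reduce this term linearly until $K\approx d/\nu$.

In fine-tuning, $\nu T$ is much smaller than $d$, so the directions do not even span the parameter space. A refined smoothness assumption lets us treat this regime.

**Assumption 4.5** (Matrix smoothness). There is a positive semidefinite matrix $A$ with $\|A\|=L$ such that

$$\mathbb E_\xi\|\nabla f_i(w;\xi)-\nabla f_i(w';\xi)\|^2\le\|A(w-w')\|^2 .$$

The choice $A=LI$ gives Assumption 4.1. If $L$-smooth mini-batch losses depend only on a common, unknown $k$-dimensional subspace, one can take $\operatorname{tr}A=kL$. Assumption 4.5 is stronger than the Hessian bound $\nabla^2F\preceq A$ common in attack-free analyses.

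**Theorem 4.6** (Low effective rank). *Suppose that Assumptions 4.2, 4.3 and 4.5 hold. Let $K=1$, $\nu\ge1$, $\mu\ge0$, $M>0$ and $\epsilon,\delta\in(0,\frac12]$, and put*

$$\Lambda=20\Big(L+\frac{\operatorname{tr}A+L\log(2T/\delta)}{\nu}\Big),\qquad\theta=\eta\Lambda\sqrt{1+\kappa}.$$

*If (a) $\theta\le c\epsilon^4$ and (b) $\eta LT\ge1$, then with probability at least $1-\delta$ over the directions, every attack satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\min\{\|\nabla F(w_t)\|^2,M^2\}\le B+\epsilon M^2,$$

*where the expectation is conditional on the directions and*

$$B=(1+\epsilon)\Big(\frac{2\Delta}{\eta T}+\kappa\beta^2\Big)+\frac{C}{\epsilon^3}\Big(\frac{\theta\sigma^2}{h}+(1+\kappa)\nu L\Lambda\mu^2\Big).$$

The dimension does not appear in this statement. With $M^2=B/\epsilon$, Markov's inequality shows that a uniformly chosen iterate has $\|\nabla F\|^2\le B/\epsilon$ with conditional probability at least $1-2\epsilon$.

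For $A=LI$, the rate is optimal among methods whose clients query common points. Xia & Yuan (2026) show that reaching $\|\nabla F\|\le\tau$ with probability $2/3$ requires $\Omega(dL\Delta/\tau^2)$ exact function values, provided $L\Delta/\tau^2\ge C$ and $d\ge C(L\Delta/\tau^2)\log(2+L\Delta/\tau^2)$. With identical full-batch clients, CyBeR-0 queries $2\nu T$ distinct points. Theorem 4.6 matches their bound when $\nu\le d$, $\kappa=O(1)$, $\log T=O(d)$ and $\mu$ is small.

The heterogeneity floor is also optimal up to a constant when $\kappa=O(b/n)$. We record the standard example (cf. Allouah et al., 2023) in the present setting.

**Proposition 4.7.** *Let $b\ge1$. There are full-batch quadratic losses satisfying Assumptions 4.1–4.3, and an attack, such that $\|\nabla F(w_t)\|^2=\frac{b}{n-2b}\zeta^2$ for all $t$. This holds for every robust rule and all $\eta,\nu,K,\mu$.*

The residual terms printed in Theorems 5.7 and 5.9 of Egger et al. (2025) carry a factor $\eta$. Proposition 4.7 shows that the floor cannot vanish with $\eta$. The factor arises in the last step of their proofs, where the descent inequality is divided by $\eta K/4$ but the residual is not rescaled. In their notation, the rescaled residual is $2(c_4c_2+c_5)/K^2$, which gives the entries in our table. Our proofs do not use those theorems.

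Finally, we show that knowing the seed can give the adversary a real advantage.

**Proposition 4.8** (Effect of a public seed). *Let $\nu=K=1$, $\mu=0$, $0<\eta\le1/d$, $n=4b+1$ and $\min\{b,d\}\ge C\log(2T)$. Let the rule be the median, which is $(b,3)$-robust. For every $\sigma>0$, there is an instance with $F_i(w)=\frac12\|w\|^2$ and $\Delta\le d\sigma^2$ that satisfies Assumption 4.2 and has the following properties.*

1. *Some attack ensures, with probability at least $1/2$, that $\min_{t\le T}\|\nabla F(w_t)\|^2\ge d\sigma^2/(128\log(20T))$.*
2. *If $\eta=1/d$, every attack that does not use future directions has $\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le2d\Delta/T+\sigma^2$.*

For $T=d^2$, the two bounds differ by a factor of order $d/\log d$.

## 5. Conclusion

CyBeR-0 reaches a dimension-free error floor with a single perturbation direction, and its seed need not be secret. Under matrix smoothness, its rate is dimension-free as well.

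Some questions remain open. We do not know whether the factor $\sqrt\Gamma$ in Theorem 4.4 or the truncation in Theorem 4.6 is necessary. The term $\kappa\sigma^2$ decreases with the batch size but not with $T$. We also do not treat the variant of CyBeR-0 that reuses directions across local epochs.

## A. Proofs

### A.1. Notation and basic estimates

Number the steps by $s=(t-1)K+\ell$, and let $N=KT$. Put $S_s=\sqrt{d/\nu}\,Z_{t,\ell}$, so that $\|S_s\|_{\mathrm F}^2=d$. Let $y^i_s$ and $r_s$ be $g^i_{t,\ell}$ and $R_{t,\ell}$ multiplied by $\sqrt{\nu/d}$. The local and global increments are then $-\eta S_sy^i_s$ and $-\eta S_sr_s$.

A bar denotes the average over $\mathcal H$. For fixed directions, define the norm

$$[\![X]\!]^2=\frac1{Nh}\sum_{s=1}^N\sum_{i\in\mathcal H}\mathbb E\|X^i_s\|^2,$$

also for families that do not depend on $i$. For fixed directions, all honest messages and aggregates are bounded. This follows by induction from Definition 2.1 and the finiteness of the mini-batch sets.

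For any family $x$, we have

$$[\![r-\bar x]\!]\le\sqrt\kappa\,[\![x-\bar x]\!]+\sqrt{1+\kappa}\,[\![y-x]\!].\tag{1}$$

Indeed, with $e=y-x$, Definition 2.1 bounds the left side by $\sqrt\kappa([\![x-\bar x]\!]+[\![e-\bar e]\!])+[\![\bar e]\!]$. Now use Cauchy–Schwarz and $[\![e-\bar e]\!]^2+[\![\bar e]\!]^2=[\![e]\!]^2$.

For $\mu>0$, we have $\partial^\mu_zf(w)=\frac1{2\mu}\int_{-\mu}^\mu\langle z,\nabla f(w+uz)\rangle\,du$. Under Assumption 4.5, Minkowski's inequality therefore gives

$$\mathbb E_{\xi^i_s}\|y^i_s-S_s^\top\nabla f_i(w^i_s;\xi^i_s)\|^2\le\tfrac14\mu^2\|AS_s\|_{\mathrm F}^2.\tag{2}$$

This also holds for $\mu=0$. Under Assumption 4.1, the right side is $dL^2\mu^2/4$.

**Lemma A.1.** *Let $W$ be a set of steps. For $s\in W$, let $\Psi_s$ be a matrix with $d$ rows that is determined by $S_1,\dots,S_{s-1}$ and satisfies $\|\Psi_s\|_{\mathrm F}\le\rho$. For $0\le\lambda\le1/4$,*

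$$\mathbb E\exp\Big(\frac{\nu}{4\rho^2}\sum_{s\in W}\|S_s^\top\Psi_s\|_{\mathrm F}^2\Big)\le e^{\nu|W|/2},\tag{3}$$

$$\mathbb E\exp\Big(\pm\frac{\lambda\nu}{\rho^2}\sum_{s\in W}\big(\|S_s^\top\Psi_s\|_{\mathrm F}^2-\|\Psi_s\|_{\mathrm F}^2\big)\Big)\le e^{16\lambda^2\nu|W|}.\tag{4}$$

*Proof.* Write a standard Gaussian vector as $g=\|g\|z$, where $z$ is uniform on the sphere and independent of $\|g\|$. Since $\mathbb E\|g\|^{2k}\ge d^k$, the even moments of a coordinate of $\sqrt d\,z$ are at most the Gaussian ones. Hence, for unit $u$ and real $x$,

$$\mathbb Ee^{d\langle u,z\rangle^2/4}\le\sqrt2,\qquad\mathbb Ee^{x\sqrt d\langle u,z\rangle}\le e^{x^2/2}.\tag{5}$$

Let $X=d\|\Psi^\top z\|^2$ with $\|\Psi\|_{\mathrm F}\le1$. Then $\mathbb EX=\|\Psi\|_{\mathrm F}^2$. The singular value decomposition and Jensen's inequality give $\mathbb Ee^{X/4}\le\sqrt2$. Expanding the exponential yields

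$$\mathbb Ee^{\pm\lambda(X-\mathbb EX)}\le1+16\lambda^2\big(\mathbb Ee^{|X-\mathbb EX|/4}-1\big)\le1+16\lambda^2(\sqrt2e^{1/4}-1)\le e^{16\lambda^2}.$$

Apply these bounds to the $\nu$ independent columns of each $S_s$, conditioning successively on the earlier steps. ∎

We also use two published bounds.

- For $k$ independent uniform directions, with probability at least $1-2e^{-x}$,
$$\Big\|\frac dk\sum_{j=1}^kz_jz_j^\top-I\Big\|\le C\max\Big\{\sqrt{\frac{d+x}{k}},\frac{d+x}{k}\Big\}\tag{6}$$
(Vershynin, 2018, Theorems 3.4.6 and 4.6.1).
- If $\mathbb Ee^{\langle u,Y\rangle}\le e^{\|u\|^2/2}$ for all $u$, and $A\succeq0$, then with probability at least $1-e^{-x}$,
$$Y^\top AY\le\operatorname{tr}A+2\sqrt{x\operatorname{tr}A^2}+2\|A\|x\le2\operatorname{tr}A+3\|A\|x\tag{7}$$
(Hsu et al., 2012).

### A.2. Proof of Theorem 4.4

*Sketch of proof.* We group the steps into blocks whose directions form a nearly tight frame. Gradients evaluated at the start of a block are then measured accurately, however the attack chose that point. Lemma A.2 controls the change of the gradients within a block, uniformly over a bounded set of trajectories. A coupling shows that the actual trajectory rarely leaves this set.

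Let $m$ be the smallest multiple of $K$ with $m\nu\ge C_0(d+\Gamma)/\epsilon^2$, where $C_0$ is a large absolute constant. For small $c$, conditions (a) and (b) give $\eta Lm\le1\le\eta LN$. We can thus partition the steps into blocks $W$ of consecutive whole global epochs, with $m\le|W|\le2m$.

Let $\Phi_i(w)$ be the matrix with columns $\sqrt{p_i(\xi)}\,\nabla f_i(w;\xi)$. It is $L$-Lipschitz in the Frobenius norm. For $u\in\mathbb R^d$, $a,a'\in(\mathbb R^\nu)^W$ and $s\in W$, put

$$w_s(u,a,a')=u+\sum_jS_ja_j+\sum_{j'}S_{j'}a'_{j'}.$$

Here $j$ ranges over the steps of $W$ in global epochs before that of $s$, and $j'$ ranges over the steps before $s$ in the same global epoch.

**Lemma A.2.** *Fix $\iota>0$, and let $\varrho^2=1800\,dnN^2\iota^2/\delta$. With probability at least $1-\delta/2$ over the directions, every block satisfies*

$$(1-\epsilon)|W|I\preceq\sum_{s\in W}S_sS_s^\top\preceq(1+\epsilon)|W|I,\tag{8}$$

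*and, for all $i\in\mathcal H$, $\|u-w_1\|\le\varrho$ and $\|(a,a')\|\le\varrho$,*

$$\sum_{s\in W}\big\|S_s^\top\big(\Phi_i(w_s(u,a,a'))-\Phi_i(u)\big)\big\|_{\mathrm F}^2\le C_1\Gamma L^2m^2\big(\|(a,a')\|^2+\iota^2\big).\tag{9}$$

*Here $C_1\ge9$ is an absolute constant.*

Inequality (8) implies

$$\Big\|\sum_{s\in W}S_sa_s\Big\|^2\le3m\sum_{s\in W}\|a_s\|^2\quad\text{for all }a.\tag{10}$$

*Proof of Theorem 4.4.* Define

$$\omega^2=\frac{dL^2\mu^2}{4},\qquad v^2=\frac{\Delta}{\eta N}+\kappa\beta^2+\frac{\sigma^2}{h}+\chi\beta^2+(1+\kappa)\omega^2,\qquad\vartheta=\eta Lm\sqrt{C_1(1+\kappa)\Gamma}.$$

For small $c$, we have $3\eta Lm\le\vartheta\le C\theta/\epsilon^2\le\epsilon/100$. Fix directions for which Lemma A.2 holds with $\iota=\eta v$. All expectations below are conditional on them.

*Step 1: an auxiliary run.* Let $u_W$ be the global model at the start of block $W$. For $s\in W$, define

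$$x^i_s=S_s^\top\nabla f_i(u_W;\xi^i_s),\qquad q_s=S_s^\top\nabla F(u_W).$$

Define also

$$\mathcal T=\sum_s\Big(\|r_s\|^2+\frac\chi h\sum_{i\in\mathcal H}\|y^i_s\|^2\Big),\qquad\mathcal T_{\max}=\frac{1800Nv^2}{\delta}.$$

Let $\mathcal T_s$ be the part of $\mathcal T$ computed before step $s$. It contains the aggregates of earlier global epochs and the honest messages of earlier steps.

In the auxiliary run, honest clients follow the algorithm while $\mathcal T_s\le\mathcal T_{\max}$, and use $y^i_s=x^i_s$ afterwards. The Byzantine messages are the same functions of the randomness as in the actual run. If the auxiliary run has $\mathcal T\le\mathcal T_{\max}$, the two runs coincide. We analyze the auxiliary run, writing

$$Q=[\![q]\!],\quad R=[\![r]\!],\quad Y=[\![y]\!],\quad D=[\![r-\bar x]\!],\quad P=\sqrt{1+\kappa}\,[\![y-x]\!].$$

*Step 2: the messages at the start of a block.* The point $u_W$ is determined before the mini-batches of step $s\in W$ are drawn. Hence $\bar x_s$ has conditional mean $q_s$, and the clients' noises are conditionally independent. Average first over the mini-batches, and then apply (8) in each block. This gives

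$$[\![x-q]\!]^2\le(1+\epsilon)\beta^2,\qquad[\![\bar x-q]\!]^2\le(1+\epsilon)\sigma^2/h.$$

Since $[\![x-\bar x]\!]\le[\![x-q]\!]$, inequality (1) and the triangle inequality yield

$$D\le\sqrt{(1+\epsilon)\kappa}\,\beta+P,\qquad R\le Q+\frac{5\sigma}{4\sqrt h}+D,\qquad Y\le Q+\frac54\beta+P.\tag{11}$$

*Step 3: the change within a block.* The steps of $W$ with $\mathcal T_s\le\mathcal T_{\max}$ form an initial segment, and $y^i_s=x^i_s$ at the other steps. On this segment, $y^i_s-x^i_s$ is the sum of the error in (2) and

$$S_s^\top\big(\nabla f_i(w^i_s;\xi^i_s)-\nabla f_i(u_W;\xi^i_s)\big).$$

The conditional second moment of this last term is $\|S_s^\top(\Phi_i(w^i_s)-\Phi_i(u_W))\|_{\mathrm F}^2$.

Suppose the segment is nonempty, and let $s^*$ be its last step. Set $a_j=-\eta r_j$ and $a'_j=-\chi\eta y^i_j$ for the vectors of $W$ computed before step $s^*$. Set all other coefficients to zero. Then $w^i_s=w_s(u_W,a,a')$ throughout the segment. Moreover,

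$$\|(a,a')\|^2\le\eta^2h\mathcal T_{\max}\le\varrho^2,\qquad\|u_W-w_1\|^2\le\eta^2dN\mathcal T_{\max}\le\varrho^2.$$

Thus (9) applies to every realization. Summing over the at most $N$ blocks, averaging over the clients and taking expectations gives

$$P\le\vartheta(R+\chi Y+v)+\sqrt{1+\kappa}\,\omega.\tag{12}$$

*Step 4: descent.* By smoothness and (10), the change of $F$ over block $W$ is at most

$$-\eta\sum_{s\in W}\langle q_s,r_s\rangle+\frac32\eta^2Lm\sum_{s\in W}\|r_s\|^2.$$

Also,

$$\mathbb E\langle q_s,r_s\rangle=\mathbb E\|q_s\|^2+\mathbb E\langle q_s,r_s-\bar x_s\rangle\ge\tfrac12\mathbb E\|q_s\|^2-\tfrac12\mathbb E\|r_s-\bar x_s\|^2.$$

Summing over the blocks, we obtain

$$Q^2\le\frac{2\Delta}{\eta N}+D^2+\vartheta R^2.\tag{13}$$

*Step 5: the two runs usually coincide.* Put $X=R+\chi Y+v$. Inequalities (11)–(13) give

$$P\le v+\vartheta X,\qquad D\le\tfrac94v+\vartheta X,\qquad Q\le\tfrac{15}4v+2\sqrt\vartheta X.$$

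Therefore

$$X\le2Q+D+P+\tfrac72v\le15v+6\sqrt\vartheta X.$$

As $\vartheta\le1/200$, we get $X\le30v$. Hence $\mathbb E\mathcal T\le900Nv^2$, and Markov's inequality gives $\Pr(\mathcal T>\mathcal T_{\max})\le\delta/2$.

Let $\mathcal E$ be the event that the directions satisfy Lemma A.2 and $\mathcal T\le\mathcal T_{\max}$. Its probability is at least $1-\delta$.

*Step 6: the final bound.* Inequalities (11) and (12) now give

$$D^2\le(1+\epsilon)^2\kappa\beta^2+\frac C\epsilon\big(\vartheta^2v^2+(1+\kappa)\omega^2\big),\qquad R^2\le3Q^2+3D^2+\frac{5\sigma^2}h.$$

Substituting the second inequality into (13) yields

$$(1-3\vartheta)Q^2\le\frac{2\Delta}{\eta N}+(1+3\vartheta)D^2+\frac{5\vartheta\sigma^2}h.$$

By (10), the average over $t$ of $\mathbb E\|w_t-u_W\|^2$, with $W$ the block containing epoch $t$, is at most $6\eta^2m^2R^2$. Smoothness and the lower bound in (8) then give

$$\Big(\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\Big)^{1/2}\le\frac{Q}{\sqrt{1-\epsilon}}+30\vartheta v.$$

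Combining these estimates,

$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le(1+C\epsilon)\Big(\frac{2\Delta}{\eta N}+\kappa\beta^2\Big)+\frac{C\vartheta\sigma^2}h+\frac C\epsilon\big(\vartheta^2v^2+(1+\kappa)\omega^2\big).$$

Insert the definition of $v^2$, and use $\vartheta^2/\epsilon\le\min\{\epsilon,\vartheta\}$ and $\vartheta\le C\theta/\epsilon^2$. Replacing $\epsilon$ by $\epsilon/C$ gives the claimed bound for the auxiliary run, and hence for the actual run on $\mathcal E$.

With full batches, fix the attack's coins as well. The run is then deterministic, so Step 5 gives $\mathcal T\le\mathcal T_{\max}$ surely. The event of Lemma A.2 therefore works for all attacks. ∎

*Proof of Lemma A.2.* Apply (6) with $k=\nu|W|$ and $x=\log(8N/\delta)\le2\Gamma$. A union bound gives (8) for all blocks with probability at least $1-\delta/4$.

Fix $W$ and $i$. The admissible parameters $(u,a,a')$ lie in a ball of radius $2\varrho$ and dimension at most $5m\nu$. Choose a deterministic net of this ball with precision $\iota/\sqrt d$. Its size is at most

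$$(1+4\varrho\sqrt d/\iota)^{5m\nu}\le e^{C\Gamma m\nu}.$$

For a net point, let

$$\Psi_s=\Phi_i(w_s(u,a,a'))-\Phi_i(u),\qquad\rho^2=3mL^2\big(\|(a,a')\|^2+\iota^2\big).$$

Let $\tilde\Psi_s=\Psi_s$ if $\|\Psi_s\|_{\mathrm F}\le\rho$, and $\tilde\Psi_s=0$ otherwise. This matrix depends only on the directions before step $s$. By (3) and Markov's inequality, with probability at least $1-e^{-x}$,

$$\sum_{s\in W}\|S_s^\top\tilde\Psi_s\|_{\mathrm F}^2\le4\rho^2(m+x/\nu).$$

Take $x=C\Gamma m\nu$ with $C$ large. The bound then holds for all net points, blocks and clients with probability at least $1-\delta/4$. When (8) holds, (10) gives $\tilde\Psi_s=\Psi_s$. This proves (9) on the net.

Moving to a nearest net point changes $\|(a,a')\|$ by at most $\iota$. By (10), it changes each $\Psi_s$ by at most $(2+\sqrt{3m})L\iota/\sqrt d$ in Frobenius norm. Since $\|S_s\|^2\le d$, the squared changes of $S_s^\top\Psi_s$ sum to at most $32m^2L^2\iota^2$. This proves (9) in general. ∎

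### A.3. Proof of Theorem 4.6

Here $K=1$, so steps and global epochs coincide. The frame bound (8) is unavailable when $\nu T<d$, and the following two lemmas replace it.

**Lemma A.3.** *With probability at least $1-\delta/2$,*

$$\max_{t\le T}\|S_t^\top AS_t\|\le\Lambda.\tag{14}$$

**Lemma A.4** (Approximate isometry along all trajectories). *Let $\Phi$ be a fixed map from $\mathbb R^d$ to matrices with $d$ rows, such that $\|\Phi(w)\|_{\mathrm F}\le M$ and $\|\Phi(w)-\Phi(w')\|_{\mathrm F}\le\|A(w-w')\|$. Suppose that $\nu T\ge C\epsilon^{-2}\log(2/\delta)$. Outside an event of probability at most $\delta/6$, inequality (14) implies the following. For all $a_1,\dots,a_T\in\mathbb R^\nu$, the path $w_{t+1}=w_t+S_ta_t$ satisfies*

$$\Big|\frac1T\sum_{t=1}^T\big(\|S_t^\top\Phi(w_t)\|_{\mathrm F}^2-\|\Phi(w_t)\|_{\mathrm F}^2\big)\Big|\le\epsilon M^2+\frac{C_2\Lambda^2}{\epsilon^6}\cdot\frac1T\sum_{t=1}^T\|a_t\|^2,$$

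*where $C_2\ge1$ is an absolute constant.*

*Proof of Theorem 4.6.* Conditions (a) and (b) give $\nu T\ge20\log(2/\delta)/(c\epsilon^4)$. We may therefore apply Lemma A.4 to three maps:

- the projection of $\nabla F(w)$ onto the ball of radius $M$;
- the matrix with columns $\sqrt{p_i(\xi)/h}\,(\nabla f_i(w;\xi)-\nabla F(w))$, indexed by $(i,\xi)$;
- the matrix with columns $\sqrt{p_i(\xi)/h}\,(\nabla f_i(w;\xi)-\nabla F_i(w))$.

Their norms are at most $M$, $\beta$ and $\sigma$. They satisfy the Lipschitz condition because averaging, centering and projection onto a ball are contractions. With probability at least $1-\delta$, inequality (14) and all three conclusions hold. Fix such directions and any attack.

Put $x^i_t=S_t^\top\nabla f_i(w_t;\xi^i_t)$ and $q_t=S_t^\top\nabla F(w_t)$. Define $Q,R,D,v$ as in Section A.2, now with $\chi=0$ and $\omega^2=\nu L\Lambda\mu^2/4$. By (2), (14) and $A^2\preceq LA$, we have $[\![y-x]\!]\le\omega$. Let $\vartheta=\sqrt{C_2}\,\theta/\epsilon^3$, so that $\eta\Lambda\le\vartheta\le\epsilon/100$.

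Use the three conclusions with $a_t=-\eta r_t$, and take expectations. The projection onto the ball multiplies $\nabla F$ by a scalar in $[0,1]$, so

$$\frac1T\sum_t\mathbb E\min\{\|\nabla F(w_t)\|^2,M^2\}\le Q^2+\epsilon M^2+\vartheta^2R^2.\tag{15}$$

The other two maps give

$$\kappa[\![x-q]\!]^2\le(1+\epsilon)\kappa\beta^2+\vartheta^2R^2,\qquad[\![\bar x-q]\!]^2\le(1+\epsilon)\frac{\sigma^2}h+\vartheta^2R^2.$$

By (1) and the triangle inequality,

$$D\le\sqrt{(1+\epsilon)\kappa}\,\beta+\vartheta R+\sqrt{1+\kappa}\,\omega,\qquad R\le Q+\frac{5\sigma}{4\sqrt h}+\vartheta R+D.\tag{16}$$

Next, we have

$$F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\tfrac12u^\top Au.$$

To see this, note that the Hessian $H$ of any mollification of $F$ satisfies $H^2\preceq A^2$. Operator monotonicity of the square root gives $H\preceq A$, and the inequality passes to the limit.

By (14), the change of $F$ in epoch $t$ is thus at most $-\eta\langle q_t,r_t\rangle+\frac12\eta^2\Lambda\|r_t\|^2$. The computation in Step 4 again gives (13).

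From (13) and (16),

$$D\le\tfrac94v+\vartheta R,\qquad Q\le\tfrac{15}4v+2\sqrt\vartheta R,\qquad R\le\tfrac{29}4v+4\sqrt\vartheta R.$$

Hence $R\le15v$. Using (13), (16) and $\vartheta^2/\epsilon\le\vartheta$, the right side of (15) is at most

$$\epsilon M^2+\frac{2\Delta}{\eta T}+(1+\epsilon)^2\kappa\beta^2+C\vartheta v^2+\frac{C(1+\kappa)\omega^2}{\epsilon}.$$

Insert the definitions of $v$ and $\vartheta$, and replace $\epsilon$ by $\epsilon/C$. ∎

*Proof of Lemma A.3.* For a unit vector $a\in\mathbb R^\nu$, inequality (5) shows that $Y=\sqrt\nu S_ta$ satisfies the hypothesis of (7). Apply (7) on a $\frac12$-net of the unit sphere with at most $5^\nu$ points, taking $x=\nu\log5+\log(2T/\delta)$. The norm of $A^{1/2}S_t$ is at most twice its maximum on the net. So, with probability at least $1-\delta/2$, every $t$ satisfies $\|S_t^\top AS_t\|\le4(2\operatorname{tr}A+3Lx)/\nu\le\Lambda$. ∎

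*Proof of Lemma A.4.* We may assume $M>0$. Let $\lambda\le1/4$ be a small constant multiple of $\epsilon$. By the hypothesis on $\nu T$, we may assume $\log(24/\delta)\le\lambda^2\nu T$.

*Step 1: a countable family of paths.* Let $U=(u_{t,l})_{t\le T,\,l\ge1}$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the directions. A codeword $\mathsf c$ specifies, for each $t$, a vector $k_t\in\mathbb Z^\nu$ and a finite string of signs $\varsigma_{t,1},\dots,\varsigma_{t,n_t}$. At resolution $\rho>0$, it describes the path

$$v_1=w_1,\qquad v_{t+1}=v_t+\alpha S_tk_t+\gamma\sum_{l=1}^{n_t}\varsigma_{t,l}u_{t,l},\qquad\text{where }\ \alpha=\frac{\rho}{\sqrt\nu\Lambda},\quad\gamma=\frac{\rho}{\nu\Lambda}.$$

For fixed $\mathsf c$ and $U$, the point $v_t$ depends only on $S_1,\dots,S_{t-1}$.

With $p=\lambda^2$, assign the weights

$$\pi(\mathsf c)=\prod_{t=1}^T\Big(\frac{1-p}{1+p}\Big)^\nu p^{\|k_t\|_1}(1-p)\Big(\frac p2\Big)^{n_t}.$$

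They sum to one, and

$$\log\frac1{\pi(\mathsf c)}\le5p\nu T+\log\frac2p\,\sum_t(\|k_t\|_1+n_t).\tag{17}$$

*Step 2: every path has a short description.* Fix directions satisfying (14), and fix $a_1,\dots,a_T$. We construct a random codeword such that $\|A(w_t-v_t)\|\le\rho$ for all $t$.

At time $t$, obtain $k_t$ by rounding each coordinate of $a_t/\alpha$ to an adjacent integer, independently and without bias. Move the approximating point by $\alpha S_tk_t$. Let $e$ denote $w_{t+1}$ minus the current approximating point. While $\|Ae\|>\rho$, take the next vector $u=u_{t,l}$, record $\varsigma=\operatorname{sign}\langle u,Ae\rangle$, and move the point by $\gamma\varsigma u$.

We count these corrections with the potential $e^\top Ae$, which is nonnegative and initially zero. The rounding satisfies $\mathbb E\|k_t\|_1=\|a_t\|_1/\alpha$. The coordinates of $a_t-\alpha k_t$ are independent and centered, and their variances sum to at most $\alpha\|a_t\|_1$. By (14), rounding increases the expected potential by at most $\alpha\Lambda\|a_t\|_1$.

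Since $\operatorname{tr}A\le\nu\Lambda$, the conditional expected change in one correction is

$$-2\gamma\sqrt{2/\pi}\,\|Ae\|+\gamma^2\operatorname{tr}A\le-\frac{\gamma\rho}2=-\frac{\alpha^2\Lambda}2.$$

Apply this to the first $l$ corrections at time $t$, and let $l\to\infty$. Monotone convergence and Fatou's lemma show that the loop ends almost surely and lowers the expected potential by at least $\frac12\alpha^2\Lambda\,\mathbb En_t$. Summing over $t$ gives

$$\mathbb E\sum_tn_t\le\frac2\alpha\sum_t\|a_t\|_1.$$

Put $\bar a^2=\frac1T\sum_t\|a_t\|^2$ and $J=3\log(2/p)\Lambda\bar a$. Since $\sum_t\|a_t\|_1\le T\sqrt\nu\,\bar a$, inequality (17) gives

$$\mathbb E\log\frac1{\pi(\mathsf c)}\le\nu T\Big(5\lambda^2+\frac J\rho\Big).\tag{18}$$

We use the resolutions $\rho_j=2^{-j}\lambda M$ for $j\ge0$, and denote the corresponding paths by $v^j$.

*Step 3: passing from fixed to chosen codewords.* Let $X(\mathsf c)$ be functions of the directions and $U$, with $\mathbb Ee^{X(\mathsf c)}\le1$ for each fixed $\mathsf c$. By Markov's inequality, with probability at least $1-\delta'$ over the directions,

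$$\mathbb E_U\sum_{\mathsf c}\pi(\mathsf c)e^{X(\mathsf c)}\le1/\delta'.$$

For such directions, Jensen's inequality shows that every random choice of $\mathsf c$ satisfies

$$\mathbb EX(\mathsf c)\le\mathbb E\log\frac1{\pi(\mathsf c)}+\log\frac1{\delta'}.\tag{19}$$

The choice may depend on $U$ and on all directions. The exceptional event does not depend on the choice, and in particular not on $a$. The same argument applies to pairs of codewords with product weights.

*Step 4: the coarsest resolution.* By (4), we may apply (19) to

$$X=\pm\frac{\lambda\nu}{M^2}\sum_t\big(\|S_t^\top\Phi(v^0_t)\|_{\mathrm F}^2-\|\Phi(v^0_t)\|_{\mathrm F}^2\big)-16\lambda^2\nu T,$$

with $\delta'=\delta/24$ for each sign. From here on, expectations are over $U$ and the rounding only. Using (18), we obtain

$$\Big|\mathbb E\frac1T\sum_t\big(\|S_t^\top\Phi(v^0_t)\|_{\mathrm F}^2-\|\Phi(v^0_t)\|_{\mathrm F}^2\big)\Big|\le22\lambda M^2+\frac{MJ}{\lambda^2}.\tag{20}$$

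*Step 5: the finer resolutions.* For $j\ge1$ and a pair of codewords, let $\Psi^j_t=\Phi(v^j_t)-\Phi(v^{j-1}_t)$. Replace it by zero if its Frobenius norm exceeds $3\rho_j$. For the codewords of Step 2, this replacement never occurs. By (3), we may apply (19) to

$$X=\frac{\nu}{36\rho_j^2}\sum_t\|S_t^\top\Psi^j_t\|_{\mathrm F}^2-\frac{\nu T}2,$$

with $\delta'=2^{-j}\delta/12$. Together with (18), this gives

$$\mathbb E\frac1T\sum_t\|S_t^\top\Psi^j_t\|_{\mathrm F}^2\le C(j\rho_j^2+\rho_jJ).$$

The square roots of these bounds are summable, and $\|\Phi(v^j_t)-\Phi(w_t)\|_{\mathrm F}\le\rho_j\to0$. Minkowski's inequality therefore yields

$$\mathbb E\frac1T\sum_t\|S_t^\top(\Phi(w_t)-\Phi(v^0_t))\|_{\mathrm F}^2\le C(\lambda^2M^2+\lambda MJ).\tag{21}$$

The exceptional events of Steps 4 and 5 have total probability at most $\delta/6$.

*Step 6: conclusion.* For any matrices $X,X'$ of equal size,

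$$\big|\|X\|_{\mathrm F}^2-\|X'\|_{\mathrm F}^2\big|\le\lambda\|X'\|_{\mathrm F}^2+\frac2\lambda\|X-X'\|_{\mathrm F}^2.$$

Apply this with $X=S_t^\top\Phi(w_t)$ and $X'=S_t^\top\Phi(v^0_t)$. Note also that $\big|\|\Phi(w_t)\|_{\mathrm F}^2-\|\Phi(v^0_t)\|_{\mathrm F}^2\big|\le2\lambda M^2$. By (20) and (21), the left side of the inequality in the lemma is at most

$$C\Big(\lambda M^2+\frac{MJ}{\lambda^2}\Big)\le C\Big(\lambda M^2+\frac{J^2}{\lambda^5}\Big)\le C\Big(\lambda M^2+\frac{\Lambda^2\bar a^2}{\lambda^6}\Big).$$

The last step uses $\log^2(2/\lambda^2)\le C/\lambda$. Since $\lambda$ is a sufficiently small multiple of $\epsilon$, the lemma follows. ∎

### A.4. Proofs of Propositions 4.7 and 4.8

*Proof of Proposition 4.7.* Give $n-2b$ honest clients the loss $\frac12\|w\|^2$. Give the other $b$ the loss $\frac12\|w-x\|^2$, where $\|x\|^2=h^2\zeta^2/(b(n-2b))$. The average divergence is exactly $\zeta^2$.

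Start at $w_1=0$, and let the Byzantine clients send zero. The first group also sends zero in every local epoch. Definition 2.1, applied to these $n-b$ equal messages, forces the aggregate to be zero. The model therefore never moves, and $\|\nabla F(0)\|^2=b^2\|x\|^2/h^2=b\zeta^2/(n-2b)$. ∎

*Proof of Proposition 4.8.* Any $3b+1$ of the inputs include $b+1$ values that are at least the median, and $b+1$ that are at most the median. This gives $(b,3)$-robustness.

Let $\rho^2=d\sigma^2/(32\log(20T))$ and $w_1=(\rho,0,\dots,0)$. For a uniform sign $\xi$, set

$$f_i(w;\xi)=\frac12\|w\|^2+\xi\sigma\psi(w),\qquad\psi(w)=\frac1{\Omega\sqrt d}\sum_{k=1}^d\sin(\Omega w^{(k)}).$$

Here $\Omega$ is a large multiple of $2\pi/\rho$, chosen below. We have $\|\nabla\psi\|\le1$, so Assumption 4.2 holds. Also, $\nabla\psi(w_1)=(1,\dots,1)/\sqrt d$ for every such $\Omega$.

In this proof, divide all messages by $d$ and let $r_t$ be their median. The honest values are

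$$\langle z_t,w_t\rangle\pm\sigma\langle z_t,\nabla\psi(w_t)\rangle,\tag{22}$$

and the update is $w_{t+1}=w_t-\eta d\,r_tz_t$. Put $\tilde w=w_1-\eta d\langle z_1,w_1\rangle z_1$, so that $\|\tilde w\|\le\rho$. Each of the following five events has probability at least $0.9$.

1. In every epoch, each sign is drawn by at least $b+1$ honest clients. Hoeffding's inequality bounds the failure probability by $2Te^{-b/6}$.
2. We have $|\langle z_t,\tilde w\rangle|\le\sigma/4$ for $2\le t\le T$. This follows from (5).
3. We have $\|\tilde w\|\ge3\rho/4$, and $\|z_t\|_1\ge\sqrt d/2$ for all $t$. This follows from (5) and concentration on the sphere, since $\|z\|_1/\sqrt d$ is $1$-Lipschitz with mean at least $\sqrt{2/\pi}$.
4. We have $\sigma|\langle z_1,\nabla\psi(w_1)\rangle|\ge\iota$, for a sufficiently small fixed $0<\iota\le\min\{\sigma/5,\rho/4\}/T$.
5. For every $t$, the set $\{-\Omega\eta d\,xz_t:0\le x\le\iota\}$ is $0.1$-dense in $(\mathbb R/2\pi\mathbb Z)^d$ in the maximum norm. The coordinates of $z_t$ are almost surely rationally independent. By Kronecker's theorem and compactness, this event has probability at least $0.9$ once $\Omega$ is large.

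Suppose all five events occur. By event 1, the Byzantine clients can make the median equal any number between the two values in (22), by all sending that number.

By event 4, they can choose $r_1=\langle z_1,w_1\rangle+x$ for any $x\in[0,\iota]$. By event 5, some such choice puts each phase $\Omega w_2^{(k)}$ within $0.1$ of $0$ if $z_2^{(k)}\ge0$, and within $0.1$ of $\pi$ otherwise. Event 3 then gives $\langle z_2,\nabla\psi(w_2)\rangle\ge0.49$.

Assume inductively that $\|w_t-\tilde w\|\le(t-1)\iota$ and $\langle z_t,\nabla\psi(w_t)\rangle\ge0.49$. By event 2, $|\langle z_t,w_t\rangle|+\iota\le0.45\sigma$. Hence the interval between the values in (22) contains $[0,\iota]$. By event 5, the attack can choose $r_t\in[0,\iota]$ so that the induction hypothesis holds at time $t+1$. Thus $\|w_t\|\ge\rho/2$ for all $t\le T$, which proves the first claim.

For the second claim, let $\eta=1/d$. The median always lies between the values in (22), so

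$$\|w_{t+1}\|^2=\|w_t\|^2-\langle z_t,w_t\rangle^2+(r_t-\langle z_t,w_t\rangle)^2\le\|w_t\|^2-\langle z_t,w_t\rangle^2+\sigma^2\langle z_t,\nabla\psi(w_t)\rangle^2.$$

If the attack does not use future directions, $z_t$ is independent of $w_t$. Therefore

$$\mathbb E\|w_{t+1}\|^2\le\Big(1-\frac1d\Big)\mathbb E\|w_t\|^2+\frac{\sigma^2}d.$$

Summing over $t$ proves the claim. ∎
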